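# Simultaneously Learning Every Regime Between Stochastic and Adversarial Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-both-worlds (BoBW) algorithms for linear Markov decision processes (MDPs) have polylogarithmic regret when one policy is consistently best, and a worst-case guarantee otherwise. If just two policies keep trading the lead, their bounds pay for the full feature dimension $d$ and the whole policy set $\Pi$. We remove this dichotomy for known transitions and bandit feedback. We give one algorithm whose regret against any adaptive adversary is, with high probability, controlled by the policies whose cumulative value is near the top. Suppose every policy outside an unknown set $\Pi_0$ of dimension $d_0$ trails the leader by $\Delta_0$ per episode on average. Then the regret over $K$ episodes of length $H$ is
$$\tilde O\Big(H\sqrt{d_0K\log|\Pi_0|}+dH^2\log|\Pi|/\Delta_0\Big),$$
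and the polynomial dependence on $H,K,d,d_0,\Delta_0$ is optimal. The two extreme cases strengthen the existing BoBW theorem for this model. The adversarial bound shrinks by a factor $\sqrt{H\log K}$, and in the stochastic bound $d/\Delta_{\min}$ becomes a sum of at most $d$ inverse gaps.

## 1 Introduction

In episodic reinforcement learning, an agent repeatedly selects a policy and observes rewards along the resulting trajectory. Linear function approximation gives regret bounds that do not depend on the number of states. If the reward function is fixed, the regret can be polylogarithmic in the number of episodes $K$. If an adversary chooses it, the best possible rate is $\sqrt K$.

A BoBW algorithm attains both rates without being told which case it faces. Anonymous (n.d.) gave such an algorithm for linear rewards, known transitions and a finite policy set $\Pi$. That result is our starting point.

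Many environments belong to neither case. Rewards may drift so that a few good policies overtake one another, while the great majority are never competitive. Existing BoBW theorems give only their worst-case bound here. Corruption-robust bounds do not help. Making one of two evenly matched policies better by $\Delta$ in every episode takes corruption $C\approx\Delta K$, so the usual term $\sqrt{dC/\Delta}$ is again $\sqrt{dK}$.

We show that the $\sqrt K$ term need only be paid for the policies in contention. Theorem 1 bounds the regret on an arbitrary reward sequence through the dimension and number of the policies near the top of the cumulative ranking. These sets may change over time, and the algorithm is told nothing about them. The table lists three consequences, with $\bar\iota\asymp\log(|\Pi|K/\delta)$ and constants omitted.

| | Stochastic | Adversarial | Contenders $\Pi_0$, others behind by $\Delta_0$ |
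|---|---|---|---|
| Anonymous (n.d.), high probability | $\frac{dH^2\bar\iota\log K}{\Delta_{\min}}$ | $\sqrt{dH^3K\bar\iota\log K}$ | as adversarial |
| Dann et al. (2023), in expectation | $\frac{dH^3\log\lvert\Pi\rvert\log K}{\Delta_{\min}}$ | $\sqrt{dH^3K\log\lvert\Pi\rvert}$ | as adversarial |
| This paper, high probability | $\sum_j\frac{H^2\bar\iota\log K}{\Delta_{(j)}}+dH\bar\iota$ | $H\sqrt{dK\bar\iota}$ | $H\sqrt{d_0K\kappa}+\frac{dH^2\bar\iota\log K}{\Delta_0}$ |

The second row applies their linear bandit result in dimension $dH$ with reward range $H$. In the third row, there are at most $d$ gaps $\Delta_{(j)}$, each at least $\Delta_{\min}$. The factor $\kappa\le\bar\iota$ equals $\log(|\Pi_0|K/\delta)$ up to a factor of order $\log\log|\Pi|$.

## 2 Related Work

**Linear MDP.** For fixed rewards, Jin et al. (2020) proved a $\sqrt K$ bound and He et al. (2021) a logarithmic one. For adversarial rewards with unknown linear transitions, Liu et al. (2024) reached $\sqrt K$. Efficient algorithms with that rate followed (Liu et al., 2026; Kulkarni et al., 2026; Levy et al., 2026). These adversarial bounds are worst-case bounds. We assume known transitions, which need not be linear.

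**Best-of-both-worlds.** Bubeck & Slivkins (2012) introduced the problem, and Jin & Luo (2020) treated tabular MDPs. Lee et al. (2021) obtained high-probability bounds for linear bandits by testing and switching, the method that Anonymous (n.d.) adapted. Bounds in expectation, with robustness to corruption, were proved by Dann et al. (2023), Ito & Takemura (2023), Kong et al. (2023) and Zhao & Tan (2026). Their fast rates are stated relative to a single optimal action. The stochastic bounds of Lee et al. and of Zhao & Tan involve the asymptotically optimal instance constant, which we do not try to match. Auer & Chiang (2016) showed that a second logarithmic factor in the stochastic regret is the price of high-probability robustness.

**Intermediate regimes.** With full information and $N$ experts, Bilodeau et al. (2023) and Negrea et al. (2021) studied adversaries confined to an unknown convex set. They identified the rate $\sqrt{K\log N_0}+(\log N)/\Delta_0$, where $N_0$ counts the experts that can be optimal. Theorem 4 is a bandit-feedback counterpart. Conditions on cumulative gaps with a single leader appear in Seldin & Slivkins (2014) and Mourtada & Gaïffas (2019). We know of no earlier bound, even for linear bandits ($H=1$), whose $\sqrt K$ term adapts to the dimension and size of an unknown set of contenders.

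## 3 Setting

The agent plays $K\ge2$ episodes of length $H$ in an MDP with known transitions and known initial distribution. It competes with a finite policy set $\Pi$.

**Assumption 1.** *There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ such that the mean reward at step $h$ of episode $k$ is $\langle\phi(s,a),\theta_{k,h}\rangle\in[0,1]$.*

The parameters $\theta_k=(\theta_{k,h})_h$ may depend on everything before episode $k$. Write $\mathbb E_k$ for expectation given this past and $\theta_k$. Let $\phi_{\pi,h}$ be the expected feature of $\pi$ at step $h$, so that its value is $V_k^\pi=\sum_h\langle\phi_{\pi,h},\theta_{k,h}\rangle$. For a distribution $q$ on $\Pi$, put $V_k^q=\sum_\pi q(\pi)V_k^\pi$.

The agent draws $\pi_k$ and observes rewards $y_{k,h}\in[-1,1]$ with $\mathbb E_k[y_{k,h}\mid\pi_k]=\langle\phi_{\pi_k,h},\theta_{k,h}\rangle$. The analysis of Anonymous (n.d.) also uses bounded observations. We do not need the noise to be independent across steps. The regret is
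$$\mathrm{Reg}(K;\Pi)=\max_{\pi\in\Pi}\sum_{k=1}^K\big(V_k^\pi-V_k^{\pi_k}\big).$$

We merge policies whose expected features agree at every step, and assume $|\Pi|\ge2$. For nonempty $S\subseteq\Pi$, let $d_h(S)$ be the affine dimension of $\{\phi_{\pi,h}:\pi\in S\}$, and set
$$d(S)=\Big\lceil\frac1H\sum_hd_h(S)\Big\rceil\le d .$$
Thus $d(S)=0$ exactly when $S$ is a singleton.

Fix $\delta\in(0,1)$ and define
$$\iota(n)=2\log\frac{4nK}\delta,\qquad \bar\iota=\iota(|\Pi|),\qquad L=1+\Big\lfloor\log_2\frac{\bar\iota}{\iota(1)}\Big\rfloor,\qquad \kappa(n)=\min\{\bar\iota,L\iota(n)\}.$$
The factor $L$ is at most doubly logarithmic in $|\Pi|$. It is constant when $|\Pi|$ is polynomial in $K/\delta$.

## 4 Algorithm

Exponential weights with learning rate $\eta$ and a variance bonus (Auer et al., 2002; Bartlett et al., 2008) loses about $\bar\iota/\eta$ against each policy, plus about $\eta dH^2$ per episode. If the agent is already ahead of a policy by $b$, it can afford to lose a fraction of $b$ against that policy. For that policy, a learning rate of order $\bar\iota/b$ is enough, and it is much cheaper to run.

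Algorithm 1 therefore keeps an *account* $Z_k(\pi)$, which measures how far the agent is ahead of $\pi$ once its regret budget is included. The account determines a nondecreasing *scale* $b_k(\pi)$, and the scale determines the learning rate. Each scale uses a confidence level $\tau$ that counts only the policies at or below it. Put
$$M=H(d+1),\quad b_\circ=32M\bar\iota,\quad \mathcal B=\{2^jb_\circ:j\ge0,\ 2^j\le K\},\quad \mathcal T=\{2^{-i}\bar\iota:0\le i<L\}.$$

**Algorithm 1: Exponential weights with earned scales**

Set $b_1(\pi)=b_\circ$ and $Z_0(\pi)=16b_\circ$ for all $\pi$. In episode $k=1,\dots,K$:

1. For each $\pi$, let $n=|\{\pi':b_k(\pi')\le b_k(\pi)\}|$. Let $\tau_k(\pi)$ be the smallest element of $\mathcal T$ that is at least $\iota(n)$. Set $\eta_k(\pi)=\min\{\bar\iota,L\tau_k(\pi)\}/b_k(\pi)$.
2. If $k=1$ or the pair $(b_k(\pi),\tau_k(\pi))$ has just changed, set $u_k(\pi)=e^{-\tau_k(\pi)}$. Otherwise set $u_k(\pi)=p_{k-1}(\pi)e^{\eta_k(\pi)g_{k-1}(\pi)}$.
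3. Set $p_k(\pi)=u_k(\pi)e^{-\eta_k(\pi)m_k}$, where $m_k$ is the unique real number that makes $p_k$ a distribution.
4. Run Algorithm 2 and receive $\hat A_k$, $\beta_k$ and $c_k$.
5. Set $\rho_k(\pi)=\min\big\{H,\frac{b_k(\pi)}{k\log(eK)}\big\}$ and $g_k(\pi)=\hat A_k(\pi)+2\beta_k(\pi)-\rho_k(\pi)$.
6. Set $Z_k(\pi)=Z_{k-1}(\pi)+m_k+c_k-\hat A_k(\pi)-\beta_k(\pi)$.
7. Let $b_{k+1}(\pi)$ be the largest element of $\mathcal B$ not exceeding $\max\{b_k(\pi),Z_k(\pi)/16\}$.

Policies of equal scale form a *group* $S$ and share a learning rate $\eta_S$. Each group is explored and estimated separately. Let $\psi_{\pi,h}=(1,\phi_{\pi,h})$ and $D(S)=\sum_h(d_h(S)+1)$. Let $\nu_S$ be a distribution on $S$ maximizing
$$\sum_h\log\det\Big(\sum_{\pi\in S}\nu(\pi)\psi_{\pi,h}\psi_{\pi,h}^\top\Big),\tag{1}$$
where the $h$-th determinant is taken on the span of $\{\psi_{\pi,h}:\pi\in S\}$.

**Algorithm 2: Play one episode and estimate**

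1. For each group, set $\gamma_S=8\eta_SD(S)$. Let $\gamma=\sum_S\gamma_S$ and $q_k=(1-\gamma)p_k+\sum_S\gamma_S\nu_S$.
2. Execute $\pi_k\sim q_k$ and observe $y_{k,1},\dots,y_{k,H}$.
3. Let $\Sigma_{S,h}=\sum_{\pi\in S}q_k(\pi)\psi_{\pi,h}\psi_{\pi,h}^\top$, with pseudoinverse $\Sigma_{S,h}^+$. For $\pi\in S$, set
$$w_h(\pi)=\mathbb 1\{\pi_k\in S\}\,\psi_{\pi,h}^\top\Sigma_{S,h}^+\psi_{\pi_k,h},\qquad \ell_h(\pi)=\psi_{\pi,h}^\top\Sigma_{S,h}^+\psi_{\pi,h}.$$
4. Return
$$\hat A_k(\pi)=\sum_h(w_h(\pi)-1)y_{k,h},\qquad \beta_k(\pi)=\eta_k(\pi)H\sum_h(\ell_h(\pi)-1),\qquad c_k=\sum_\pi q_k(\pi)\beta_k(\pi).$$

Here $\hat A_k(\pi)$ estimates the advantage $A_k(\pi)=V_k^\pi-V_k^{q_k}$. We call $\beta_k(\pi)$ the *bonus* and $c_k$ the *cost* of the episode. Appendix A proves the following properties.

**Lemma 1.** *In every episode, for every policy (whose argument we omit) and every group $S$:*

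1. *$\gamma\le\frac12$, $\ \eta_kH\le\frac18$, $\ \eta_k|\hat A_k|\le\frac14$ and $0\le\beta_k\le H/8$.*
2. *$\mathbb E_k\hat A_k=A_k$ and $\eta_k\mathbb E_k\hat A_k^2\le\beta_k$.*
3. *$\sum_{\pi\in S}q_k\beta_k=\eta_SH\big(D(S)-Hq_k(S)\big)\le\eta_SH^2\big(d(S)+1-q_k(S)\big)$.*
4. *There is a variable $\zeta_k\ge\sum_\pi p_k(\hat A_k+3\eta_k\hat A_k^2)$ with $|\zeta_k|\le7M$, $\ \mathbb E_k\zeta_k\le38c_k$ and $\mathbb E_k\zeta_k^2\le100Mc_k$.*

## 5 Theoretical Analysis

We first define the sets of near-leading policies and their complexity.

**Definition 1.** *The lag of $\pi$ after $k$ episodes is $G_k(\pi)=\max_{\pi'}\sum_{j\le k}(V_j^{\pi'}-V_j^\pi)$. The $x$-contenders are $\Pi_k(x)=\{\pi:G_k(\pi)\le xk\}$. The complexity of a set $S$ is $W(S)=H^2d(S)\kappa(|S|)$.*

So $\Pi_k(x)$ consists of the $x$-optimal policies for the average of the first $k$ reward functions. The complexity $W$ is monotone under inclusion, vanishes on singletons and never exceeds $dH^2\bar\iota$.

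**Theorem 1 (Regret bound for arbitrary rewards).** *Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $\Delta>0$,*
$$\mathrm{Reg}(K;\Pi)\le O\Bigg(\sqrt{\sum_{k=1}^KW(\Pi_k(\Delta))}+\sum_{k=1}^K\frac1k\int_\Delta^\infty\frac{W(\Pi_k(x))}{x^2}\,dx+\frac{H^2\bar\iota\log K}\Delta+dH\bar\iota\Bigg).\tag{2}$$

Throughout, $O(\cdot)$ hides absolute constants. The next three theorems hold on the same event.

In the stochastic setting $\theta_k$ is constant, and $\Delta_\pi$ denotes the value gap of $\pi$. For $1\le j\le d(\Pi)$, let $\Delta_{(j)}$ be the least $x\ge0$ with $d(\{\pi:\Delta_\pi\le x\})\ge j$.

**Theorem 2 (Regret bound in the stochastic setting).** *If the optimal policy is unique, then*
$$\mathrm{Reg}(K;\Pi)\le O\Bigg(H^2\bar\iota\log K\sum_{j=1}^{d(\Pi)}\frac1{\Delta_{(j)}}+dH\bar\iota\Bigg).$$

**Theorem 3 (Regret bound in the adversarial setting).** *For any rewards, $\mathrm{Reg}(K;\Pi)\le O\big(H\sqrt{dK\bar\iota}\big)$.*

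**Theorem 4 (Regret bound in intermediate settings).** *Suppose that $\emptyset\ne\Pi_0\subseteq\Pi$, $\Delta_0\in(0,H]$ and $C\ge0$, possibly chosen in hindsight, satisfy*
$$G_k(\pi)\ge\Delta_0k-C\qquad\text{for all }\pi\notin\Pi_0,\ k\le K.\tag{3}$$
*Then, with $d_0=d(\Pi_0)$,*
$$\mathrm{Reg}(K;\Pi)\le O\Bigg(H\sqrt{d_0K\kappa(|\Pi_0|)}+\frac{dH^2\bar\iota\log K}{\Delta_0}+H\sqrt{\frac{d\bar\iota C}{\Delta_0}}\Bigg).$$

Condition (3) concerns cumulative values only, so a policy outside $\Pi_0$ may be the best one in many individual episodes. Two cases illustrate it.

- If all $\theta_k$ lie in an unknown compact convex set, so do their averages. Then (3) holds with $C=0$ and some $\Delta_0>0$, where $\Pi_0$ is the set of policies that are optimal somewhere in that set.
- If a stochastic environment with unique optimum $\pi^*$ and values $V^\pi$ is corrupted, then (3) holds with $\Pi_0=\{\pi^*\}$, $\Delta_0=\Delta_{\min}$ and $C=2\sum_k\max_\pi|V_k^\pi-V^\pi|$. The $\sqrt K$ term vanishes, and corruption costs only $\sqrt C$, with high probability.

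All three terms of Theorem 4 are necessary up to logarithmic factors. Appendix D derives this from the standard bandit lower bound.

**Proposition 1.** *Let $d\ge2$, $0\le d_0<d$, $0<\Delta_0\le H/4$, $C\ge0$ and $K\ge\max\{dH^2/\Delta_0^2,\,C/\Delta_0\}$. There is an MDP with $|\Pi|=d$ on which every algorithm has expected regret*
$$\Omega\big(H\sqrt{d_0K}+dH^2/\Delta_0+H\sqrt{dC/\Delta_0}\big)$$
*in some environment satisfying (3) with $d(\Pi_0)=d_0$.*

**Technical challenge and novelty.** Switching algorithms wait for one clear winner, which may never appear. Self-bounding analyses (Zimmert & Seldin, 2021) use the fact that frequent play of bad policies forces large regret. That fact can fail under (3).

We combine three known ideas. The first is to spend negative regret on cheaper monitoring of a bad action (Bubeck & Slivkins, 2012; Auer & Chiang, 2016). The second is exponential weights with one learning rate per expert (Bubeck et al., 2017; Chen et al., 2021). The third is the optimal design of Kiefer & Wolfowitz (1960). A sum of log-determinants like (1) also appears in the appendix of Anonymous (n.d.).

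The new ingredient is the account. It keeps every scale small enough to be affordable, and at least a constant fraction of the true lag. Because scales only increase, the union bound at a scale involves only the policies that have not passed it. Finally, the penalty $\rho_k$ creates the negative term that self-bounding normally obtains from the environment.

**Relationship between $\Delta_{(j)}$ and $\Delta_{\min}$.** With a unique optimum, $\Delta_{\min}=\Delta_{(1)}\le\Delta_{(2)}\le\dots\le H$. Hence Theorem 2 implies the bound $O(dH^2\bar\iota\log K/\Delta_{\min})$ of Anonymous (n.d.). If one runner-up has gap $\varepsilon$ and all other suboptimal policies have gap $\Omega(H)$, our sum is $1/\varepsilon+O(d/H)$ rather than $d/\varepsilon$.

### 5.1 Regret Analysis for Arbitrary Rewards

Let $R_k=\sum_{j\le k}c_j$ be the cumulative cost, and let $\Gamma=\sum_k\sum_\pi p_k(\pi)\rho_k(\pi)$ be the total penalty. Appendix B defines an event $\mathcal E$ of probability at least $1-\delta$ and proves two lemmas.

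**Lemma 2.** *On $\mathcal E$, for all $\pi$ and $k$,*
$$\sum_{j\le k}A_j(\pi)\le16b_\circ+R_k+\sum_{j\le k}m_j,\qquad G_k(\pi)\le128\,b_k(\pi),\qquad R_k\le45\,b_k(\pi).$$

**Lemma 3.** *On $\mathcal E$, $\ \sum_{k\le K}m_k\le2b_\circ+54R_K-\Gamma/2$.*

Together they reduce the problem to bounding $R_K$. A group of scale $b$ lies in $\Pi_k(128b/k)$, and its cost is roughly the complexity of that set divided by $b$. Scales above $\Delta k/128$ produce the integral in (2). Smaller scales are still at least $R_k/45$, so their total cost grows like a square root. Appendix C gives the full proof of Theorem 1.

### 5.2 Regret Analysis in the Stochastic Setting

*Proof of Theorem 2.* Here $\Pi_k(x)=\{\pi:\Delta_\pi\le x\}$ for every $k$. Take $\Delta=\Delta_{\min}/2$. Then $\Pi_k(\Delta)$ is a singleton, and the first term of (2) is zero. Since $d(\Pi_k(x))=|\{j:\Delta_{(j)}\le x\}|$, each integral is at most $H^2\bar\iota\sum_j1/\Delta_{(j)}$. The third term is absorbed because $\Delta_{(1)}=\Delta_{\min}$. ∎

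### 5.3 Regret Analysis in the Adversarial and Intermediate Settings

*Proof of Theorem 3.* Letting $\Delta\to\infty$ in (2) gives $O(H\sqrt{dK\bar\iota}+dH\bar\iota)$. The regret is also at most $HK$, and $\min\{HK,dH\bar\iota\}\le H\sqrt{dK\bar\iota}$. ∎

*Proof of Theorem 4.* Take $\Delta=\Delta_0/2$. For $k>2C/\Delta_0$, condition (3) gives $\Pi_k(\Delta)\subseteq\Pi_0$. Hence
$$\sum_kW(\Pi_k(\Delta))\le KW(\Pi_0)+2CdH^2\bar\iota/\Delta_0 .$$
Since $W\le dH^2\bar\iota$ and $\Delta_0\le H$, the other terms of (2) are $O(dH^2\bar\iota\log K/\Delta_0)$. ∎

## 6 Conclusion

For linear MDPs with known transitions, the stochastic and adversarial guarantees are two cases of one bound that holds on every reward sequence. Its $\sqrt K$ term depends on the dimension and number of the contenders. The full policy set enters that term only through the doubly logarithmic factor $L$.

Several questions remain. Like its predecessor, our algorithm enumerates $\Pi$ and needs known transitions. When several policies are exactly optimal in a stochastic environment, we prove only the bound of Theorem 4, and not a logarithmic one. We also do not know whether $L$ can be removed.

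## References

Anonymous. Simultaneously learning stochastic and adversarial Markov decision process with linear function approximation. Manuscript under double-blind review, n.d.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.

P. Bartlett, V. Dani, T. Hayes, S. Kakade, A. Rakhlin, and A. Tewari. High-probability regret bounds for bandit online linear optimization. *COLT*, 2008.

B. Bilodeau, J. Negrea, and D. Roy. Relaxing the i.i.d. assumption: Adaptively minimax optimal regret via root-entropic regularization. *Annals of Statistics*, 2023.

S. Bubeck, N. Devanur, Z. Huang, and R. Niazadeh. Online auctions and multi-scale online learning. *EC*, 2017.

S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

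L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. *COLT*, 2021.

C. Dann, C.-Y. Wei, and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. *COLT*, 2023.

J. He, D. Zhou, and Q. Gu. Logarithmic regret for reinforcement learning with linear function approximation. *ICML*, 2021.

S. Ito and K. Takemura. Best-of-three-worlds linear bandit algorithm with variance-adaptive regret bounds. *COLT*, 2023.

C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

T. Jin and H. Luo. Simultaneously learning stochastic and adversarial episodic MDPs with known transition. *NeurIPS*, 2020.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

F. Kong, C. Zhao, and S. Li. Best-of-three-worlds analysis for linear bandits with follow-the-regularized-leader algorithm. *COLT*, 2023.

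A. Kulkarni, K. Nguyen, W. Chang, and Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.

C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang, and X. Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. *ICML*, 2021.

O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.

H. Liu, C.-Y. Wei, and H. Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.

H. Liu, C.-Y. Wei, and J. Zimmert. Towards optimal regret in adversarial linear MDPs with bandit feedback. *ICLR*, 2024.

J. Mourtada and S. Gaïffas. On the optimality of the Hedge algorithm in the stochastic regime. *JMLR*, 2019.

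J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona, and D. Roy. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. *NeurIPS*, 2021.

Y. Seldin and A. Slivkins. One practical algorithm for both stochastic and adversarial bandits. *ICML*, 2014.

C. Zhao and V. Y. F. Tan. Best-of-both-worlds FTRL for linear bandits: The interplay of information acquisition, corruption, and geometry. arXiv:2611.01299, 2026.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A Analysis of Algorithm 2

*Proof of Lemma 1.* We drop the index $k$. Groups have distinct scales, $D(S)\le M$, and $\eta_S\le\bar\iota/b$ at scale $b$. Hence $\gamma\le16M\bar\iota/b_\circ=1/2$. So $q$ is a distribution with $q\ge p/2>0$. The range of $\Sigma_{S,h}$ is therefore the span of $\{\psi_{\pi,h}:\pi\in S\}$, which has dimension $d_h(S)+1$.

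Let $e_1$ be the first coordinate vector. Then $\Sigma_{S,h}e_1=\sum_{\pi\in S}q(\pi)\psi_{\pi,h}$, and $\mathbb E[y_h\mid\pi_k]=\langle\psi_{\pi_k,h},(0,\theta_h)\rangle$. Direct computation gives
$$\mathbb Ew_h(\pi)=1,\qquad \mathbb Ew_h(\pi)^2=\ell_h(\pi),\qquad \mathbb E[w_h(\pi)y_h]=\langle\phi_{\pi,h},\theta_h\rangle.\tag{4}$$
In particular $\ell_h\ge1$. On every path we also have
$$\sum_\pi q(\pi)w_h(\pi)=1,\qquad \sum_\pi q(\pi)w_h(\pi)^2=\ell_h(\pi_k),\qquad \sum_{\pi\in S}q(\pi)\ell_h(\pi)=d_h(S)+1.\tag{5}$$

*Claim 1.* Let $\Lambda_h$ be the $h$-th matrix in (1) at $\nu=\nu_S$. The derivative of (1) toward the point mass at $\pi\in S$ is nonpositive, which says $\sum_h\psi_{\pi,h}^\top\Lambda_h^+\psi_{\pi,h}\le D(S)$. Since $\Sigma_{S,h}\succeq\gamma_S\Lambda_h$ and the ranges agree,
$$H\le\sum_h\ell_h(\pi)\le\frac{D(S)}{\gamma_S}=\frac1{8\eta_S}.\tag{6}$$
This gives the bounds on $\eta H$ and $\beta$. Put $\hat V(\pi)=\sum_hw_h(\pi)y_h$ and $Y=\sum_hy_h$, so that $\hat A=\hat V-Y$. If $\pi_k\notin S$, then $\hat V(\pi)=0$. Otherwise, Cauchy–Schwarz and (6) give
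$$|\hat V(\pi)|\le\sum_h\sqrt{\ell_h(\pi)\ell_h(\pi_k)}\le\frac1{8\eta_S}.$$
Since $|Y|\le H$, we get $\eta|\hat A|\le1/4$.

*Claims 2 and 3.* Claim 2 follows from (4) and $\hat A^2\le H\sum_h(w_h-1)^2$. Claim 3 follows from the last identity in (5) and $D(S)\le H(d(S)+1)$.

*Claim 4.* Define
$$\xi=\sum_S\gamma_S\sum_{\pi\in S}\nu_S(\pi)\hat A(\pi),\qquad \omega=\sum_\pi q(\pi)\eta(\pi)\hat A(\pi)^2,\qquad \zeta=-\frac\xi{1-\gamma}+6\omega .$$
By (5), $\sum_\pi q\hat A=0$, so $\sum_\pi p\hat A=-\xi/(1-\gamma)$. With $p\le2q$, this shows $\zeta\ge\sum_\pi p(\hat A+3\eta\hat A^2)$.

Only the group $S$ containing $\pi_k$ has nonzero $\hat V$. Therefore $|\xi|\le\gamma_S/(8\eta_S)+\gamma H\le2M$. By (5) and (6),
$$0\le\omega\le2\eta_SH\sum_h\ell_h(\pi_k)+2H^2\max_\pi\eta(\pi)\le H/2 .$$
Claim 2 gives $\mathbb E\omega\le c$, and hence $\mathbb E\omega^2\le Hc/2$.

For the mean of $\xi$, fix any group $S$ and let $t=\sum_h(d_h(S)+1-q(S))$. Step $h$ contributes at most $1$ to $V^q-V^{\nu_S}$, and at most $1-q(S)$ if $d_h(S)=0$. So $V^q-V^{\nu_S}\le\min\{H,t\}$. Since $D(S)\le t+H$, Claim 3 yields
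$$\gamma_S(V^q-V^{\nu_S})\le8\eta_S(t+H)\min\{H,t\}\le16\eta_SHt=16\sum_{\pi\in S}q\beta .$$
Summing over groups gives $-\mathbb E\xi\le16c$.

For the second moment, let $\alpha_{S,h}=\gamma_S\sum_{\pi\in S}\nu_S(\pi)w_h(\pi)$, which has mean $\gamma_S$. Then $\xi=\sum_h(\sum_S\alpha_{S,h}-\gamma)y_h$. For fixed $h$, at most one $\alpha_{S,h}$ is nonzero, so their covariances are nonpositive. Jensen's inequality and $\gamma_S\nu_S\le q$ give
$$\mathrm{Var}(\alpha_{S,h})\le\gamma_S\sum_{\pi\in S}q(\pi)(\ell_h(\pi)-1).$$
Therefore
$$\mathbb E\xi^2\le H\sum_h\sum_S\mathrm{Var}(\alpha_{S,h})\le\sum_S\frac{\gamma_S}{\eta_S}\sum_{\pi\in S}q\beta\le8Mc .$$

Altogether, $|\zeta|\le4M+3H\le7M$, $\ \mathbb E\zeta\le32c+6c$, and $\mathbb E\zeta^2\le64Mc+36Hc\le100Mc$. ∎

## B Analysis of the Scales and Weights

A *spell* of $\pi$ is a maximal interval of episodes on which its *type* $(b_k(\pi),\tau_k(\pi))$ is constant. The learning rate is constant on a spell, and weights are reset exactly when spells begin. Whether episode $k$ belongs to a given spell is known before that episode.

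Scales never decrease, so the set of policies of scale at most $b$ only shrinks. Thus $\tau$ is nonincreasing in time at each fixed scale, and a policy has at most one spell of each type.

**Lemma 4.** *On every path:*

1. *The spells of one policy at scale $b$ satisfy $\sum\tau/\eta\le3b$. All its spells begun by episode $k$ satisfy $\sum\tau/\eta\le6b_k(\pi)$.*
2. *The spells of all policies at scale $b$ satisfy $\sum e^{-\tau}\le\delta/(8K^2)$.*
3. *If a spell of $\pi$ begins at $s$ and contains $k$, then $\sum_{j=s}^k(g_j(\pi)-m_j)\le2\tau/\eta$.*

*Proof.* For Claim 1, $\tau/\eta=b\max\{\tau/\bar\iota,1/L\}$. Summing over $\tau\in\mathcal T$ gives at most $3b$. The sum over scales is geometric.

For Claim 2, consider the first episode in which type $(b,\tau)$ occurs, and let $n$ policies have scale at most $b$ at that time. Only these policies can ever have this type. Since $\iota(n)\le\tau$, we have $n\le\frac\delta{4K}e^{\tau/2}$. The sum is thus at most $\frac\delta{4K}\sum_{\tau\in\mathcal T}e^{-\tau/2}$. Elements of $\mathcal T$ are at least $\iota(1)$ and successively double, so $\sum_\tau e^{-\tau/2}\le\frac\delta{2K}$.

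For Claim 3, Lemma 1 gives $|\eta g_k|\le\frac14+\frac1{32}+\frac18<1$. Unrolling steps 2 and 3 of Algorithm 1,
$$\exp\Big(-\tau+\eta\sum_{j=s}^k(g_j(\pi)-m_j)\Big)=p_k(\pi)e^{\eta g_k(\pi)}\le e .$$
The claim follows because $\tau\ge1$. ∎

Let $B_k(\pi)=\sum_{j\le k}\beta_j(\pi)$ and $\sigma_k^2=\mathrm{Var}_{\pi\sim q_k}(V_k^\pi)$. Define $\mathcal E$ as the event that
$$\Big|\sum_{j\le k}\big(\hat A_j(\pi)-A_j(\pi)\big)\Big|\le B_k(\pi)+6b_k(\pi)\quad\text{for all }\pi,k,\tag{7}$$
$$\sum_{k\le K}\zeta_k\le48R_K+b_\circ,\tag{8}$$
$$\sum_{k\le K}\big(V_k^{q_k}-V_k^{\pi_k}\big)\le3\sqrt{\iota(1)\sum_k\sigma_k^2}+2H\iota(1).\tag{9}$$

**Lemma 5.** *$\mathbb P(\mathcal E)\ge1-\delta$.*

*Proof.* Condition on the past at the start of a spell of $\pi$. Apply Lemma 6 (Appendix E) to $\pm\hat A_j(\pi)$, set to zero after the spell, with $\lambda=\eta$ and $t=\tau$. By Lemma 1, except with probability $2e^{-\tau}$, every prefix of the spell satisfies $|\sum(\hat A_j-A_j)|\le\sum\beta_j+\tau/\eta$.

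A union bound over policies and starting episodes bounds the total failure probability by $\mathbb E\sum_{\text{spells}}2e^{-\tau}$. This is at most $\delta/(4K)$, by Lemma 4 and $|\mathcal B|\le K$. Summing over the spells of $\pi$ gives (7).

For (8), use Lemma 6 with $\lambda=1/(10M)$ and $t=\iota(1)$, and note that $10M\iota(1)\le b_\circ$.

For (9), use Lemma 6 with $t=\iota(1)$ and every $\lambda=2^{-j}/H$ with $1\le2^j\le K$. The value $(\iota(1)/\sum_k\sigma_k^2)^{1/2}$ is at least $1/(H\sqrt K)$. Choosing the largest grid point not exceeding it gives (9).

The last two steps fail with total probability at most $(K+1)e^{-\iota(1)}\le\delta/2$. ∎

*Proof of Lemma 2.* Fix $\pi$ and omit it from the notation. The account satisfies
$$Z_j-Z_{j-1}=(m_j-g_j)+c_j+\beta_j-\rho_j,$$
and $\sum_{j\le k}\rho_j\le b_k$.

Let $s$ be the first episode with $b_s=b_k$. A spell begins at $s$, and $Z_{s-1}\ge16b_k$ by step 7 or by the initialization. Summing the increments from $s$, and separately from $1$, Lemma 4 gives
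$$Z_k\ge16b_k-6b_k-b_k=9b_k,\qquad Z_k\ge16b_\circ+R_k+B_k-13b_k.\tag{10}$$

Define the version of the account that uses true advantages,
$$\bar Z_k=16b_\circ+R_k+\sum_{j\le k}(m_j-A_j)=Z_k+B_k+\sum_{j\le k}(\hat A_j-A_j).$$
By (7) and (10),
$$3b_k\le\bar Z_k\le Z_k+2B_k+6b_k.\tag{11}$$
The lower bound proves the first assertion.

We have $G_k,R_k\le Hk$, $\ b_\circ\ge H$ and $\max\mathcal B\ge HK$. So the other two assertions are immediate if $k=1$ or $b_k=\max\mathcal B$. Otherwise, step 7 gives $Z_{k-1}<32b_k$, and (10) yields
$$16b_\circ+R_{k-1}+B_{k-1}\le45b_k .$$
Since $c_k\le H\le b_\circ$, we get $R_k\le45b_k$. By (11), $\bar Z_{k-1}\le(32+90+6)b_k=128b_k$.

Finally, $G_{k-1}(\pi)=\bar Z_{k-1}(\pi)-\min_{\pi'}\bar Z_{k-1}(\pi')$, and the minimum is at least $3b_\circ\ge H$ by (11). Hence $G_k\le G_{k-1}+H\le128b_k$. ∎

*Proof of Lemma 3.* Let
$$\Psi_k=\sum_\pi\frac{p_k(\pi)}{\eta_k(\pi)},\qquad \Phi_k=\sum_\pi\frac{p_k(\pi)e^{\eta_k(\pi)g_k(\pi)}}{\eta_k(\pi)},\qquad \Phi_0=0.$$
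Let $I_k$ be the sum of $e^{-\tau}/\eta$ over the spells beginning at $k$. Since $u_k=p_ke^{\eta_km_k}\ge p_k(1+\eta_km_k)$, step 2 gives
$$\Psi_k+m_k\le\sum_\pi\frac{u_k(\pi)}{\eta_k(\pi)}\le\Phi_{k-1}+I_k .$$

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\Phi_k\le\Psi_k+\sum_\pi p_k(g_k+\eta_kg_k^2)$. Using $g^2\le3(\hat A^2+4\beta^2+\rho^2)$, $\ \eta\beta\le1/64$ and $\eta\rho\le1/8$, we obtain
$$g+\eta g^2\le\hat A+3\eta\hat A^2+3\beta-\rho/2 .$$
Since $p_k\le2q_k$, it follows that
$$m_k\le\Phi_{k-1}-\Phi_k+I_k+\zeta_k+6c_k-\tfrac12\sum_\pi p_k\rho_k .$$

At scale $b$ we have $1/\eta\le b$. Lemma 4 therefore gives $\sum_kI_k\le\frac\delta{8K^2}\sum_{b\in\mathcal B}b\le b_\circ$. Sum over $k$, and use $\Phi_K\ge0$ and (8). ∎

## C Proof of Theorem 1

Work on $\mathcal E$, which does not depend on $\Delta$, and fix $\Delta>0$. Lemmas 2 and 3 and inequality (9) give
$$\mathrm{Reg}(K;\Pi)\le19b_\circ+55R_K+3\sqrt{\iota(1)\sum_k\sigma_k^2}-\frac\Gamma2.\tag{12}$$

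Consider a group $S$ of scale $b$ in episode $k$, and put $x_S=128b/k$. By Lemma 2, every policy of scale at most $b$ lies in $\Pi_k(x_S)$. In step 1 of Algorithm 1 we have $\tau\le2\iota(n)$. Hence
$$S\subseteq\Pi_k(x_S),\qquad \eta_S\le\frac{2\kappa(|\Pi_k(x_S)|)}b.\tag{13}$$
Call $S$ *low* if $x_S\le\Delta$, and *high* otherwise. Let $\mu_k$ and $z_k$ be the total mass of the high groups under $p_k$ and $q_k$, respectively.

**High groups.** By Lemma 1, a group contributes at most $\eta_SHD(S)$ to $c_k$. By (13) and the monotonicity of $W$,
$$\eta_SHD(S)\le\frac2b\big(W(\Pi_k(x_S))+H^2\bar\iota\big)\le\frac{512}k\int_{x_S}^{2x_S}\frac{W(\Pi_k(x))+H^2\bar\iota}{x^2}\,dx .$$
The intervals $[x_S,2x_S)$ are disjoint, so
$$\sum_{S\text{ high}}\eta_SHD(S)\le J_k:=\frac{512}k\Bigg(\int_\Delta^\infty\frac{W(\Pi_k(x))}{x^2}\,dx+\frac{H^2\bar\iota}\Delta\Bigg).$$
The definition of $\gamma_S$ also gives
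$$z_k\le\mu_k+8J_k/H.\tag{14}$$

**Low groups.** Put $U_k=W(\Pi_k(\Delta))+H^2\bar\iota z_k$. We claim that a low group of scale $b$ contributes at most $4U_k/b$ to $c_k$, and that $\iota(1)\sigma_k^2\le U_k$. There are three cases.

- If at least two policies lie in low groups, then $d(\Pi_k(\Delta))\ge1$. Every low group has $d(S)+1\le2d(\Pi_k(\Delta))$, so Lemma 1 and (13) bound its contribution by $4W(\Pi_k(\Delta))/b$. Also $\iota(1)\sigma_k^2\le\iota(1)H^2\le W(\Pi_k(\Delta))$.
- If exactly one policy does, its group has $d(S)=0$ and $1-q_k(S)=z_k$. Its contribution is at most $H^2\bar\iota z_k/b$, and $\sigma_k^2\le H^2z_k$.
- If none does, then $z_k=1$ and $\sigma_k^2\le H^2z_k$.

Let $c_k^-$ be the total contribution of the low groups. Their scales are distinct elements of $\mathcal B$, each at least $R_k/45$ by Lemma 2. Summing the geometric series gives $R_kc_k^-\le360U_k$. With $U=\sum_kU_k$,
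$$\Big(\sum_kc_k^-\Big)^2\le2\sum_kc_k^-\sum_{j\le k}c_j^-\le2\sum_kc_k^-R_k\le720U .$$

**Combining the bounds.** Put $J=\sum_kJ_k$ and $X=\sum_k\mu_k$. We have shown $R_K\le27\sqrt U+J$, so (12) becomes
$$\mathrm{Reg}(K;\Pi)\le O\big(b_\circ+J+\sqrt U\big)-\Gamma/2 .$$
By (14),
$$\sqrt U\le\sqrt{\sum_kW(\Pi_k(\Delta))}+H\sqrt{\bar\iota X}+\sqrt{8H\bar\iota J},$$
and the last term is at most $2H\bar\iota+J$.

It remains to remove $X$. Every policy in a high group has
$$\rho_k(\pi)\ge\varrho:=\min\Big\{H,\frac\Delta{128\log(eK)}\Big\},$$
so $\Gamma\ge\varrho X$. For any absolute constant $a$,
$$aH\sqrt{\bar\iota X}-\frac{\varrho X}2\le\frac{a^2H^2\bar\iota}{2\varrho}=O\Big(H\bar\iota+\frac{H^2\bar\iota\log K}\Delta\Big).$$
Substituting the definition of $J$ and $b_\circ=O(dH\bar\iota)$ gives (2). ∎

## D Lower Bound

*Proof of Proposition 1.* Use one state and $d$ actions with standard basis features. Let $\Pi$ consist of the $d$ constant policies. In each episode, draw one Bernoulli reward for each action and use it at all $H$ steps, as Section 3 permits. This is a $d$-armed bandit with regret multiplied by $H$. Any $d_0+1$ policies form a set of dimension $d_0$.

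We use the following fact (Auer et al., 2002, Theorem A.2 and its proof). Suppose $n\ge2$ Bernoulli arms have mean $1/2$, except for one of mean $1/2+\varepsilon$. For every algorithm, some position of the better arm makes the expected number of pulls of the other arms in $T$ rounds at least
$$T\Big(1-\frac1n-\frac12\sqrt{-\frac Tn\log(1-4\varepsilon^2)}\Big).$$
If $\varepsilon\le1/4$ and $T\varepsilon^2\le n/20$, this is at least $T/4$. The expected regret in the first $T$ episodes is then at least $H\varepsilon T/4$.

In each construction below, $\Pi_0$ has $d_0+1$ elements and contains the better arm. That arm is optimal in every episode, so later episodes cannot reduce the regret.

1. If $d_0\ge1$, take $n=d_0+1$, $T=K$ and $\varepsilon=\sqrt{n/(20K)}$. Let $\Pi_0$ be these $n$ arms, and give the others reward zero. The others reveal nothing and have gap at least $H/2$. The regret is $\Omega(H\sqrt{d_0K})$.
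2. Take $n=d$, $\varepsilon=\Delta_0/H$ and $T=\lfloor d/(20\varepsilon^2)\rfloor\in[1,K]$. The regret is $\Omega(dH^2/\Delta_0)$.
3. If $C/\Delta_0\ge d$, take $n=d$, $T=\lfloor C/\Delta_0\rfloor$ and $\varepsilon=\sqrt{d/(20T)}$. After episode $T$, change $\varepsilon$ to $\Delta_0/H$. Every suboptimal policy has $G_k\ge\Delta_0(k-T)\ge\Delta_0k-C$. The regret is $\Omega(H\sqrt{dC/\Delta_0})$. If $C/\Delta_0<d$, this term is already dominated by $dH^2/\Delta_0$.

Each construction satisfies (3), and the largest of the three terms is at least a third of their sum. ∎

## E Concentration Inequality

We use the following standard form of Freedman's inequality.

**Lemma 6.** *Fix $\lambda,t>0$, and let $(X_k)$ be adapted with $\lambda|X_k|\le1$. With probability at least $1-e^{-t}$, for all $n$,*
$$\sum_{k\le n}(X_k-\mathbb E_kX_k)\le\lambda\sum_{k\le n}\mathbb E_kX_k^2+\frac t\lambda .$$

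*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E_ke^{\lambda X_k}\le\exp(\lambda\mathbb E_kX_k+\lambda^2\mathbb E_kX_k^2)$. So $\exp\big(\sum_{k\le n}[\lambda(X_k-\mathbb E_kX_k)-\lambda^2\mathbb E_kX_k^2]\big)$ is a nonnegative supermartingale starting at one. Ville's maximal inequality completes the proof. ∎
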